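\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Cn}{\mathcal C_n}
\newcommand{\V}{\mathcal V}
\newcommand{\df}{d_{\mathrm{form}}}
\newcommand{\eps}{\varepsilon}

\title{Global Recovery of Spherical Formations from Two Persistence Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Do two persistence diagrams determine a moving formation when its approximate
shape is unknown? For $n\ge3$ points on the unit sphere under homogeneous
complete consensus, Bailey showed that two closely spaced zero-dimensional
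Vietoris--Rips diagrams distinguish a generic formation from its neighbors.
We prove that they distinguish it from every other configuration, up to
orthogonal maps and relabeling. The competing configuration may be degenerate,
may have a different minimum spanning tree, and may change that tree between
observations. For a delay $h\to0$, the global inverse constant has order
$1/|h|$, with one exception: four-vertex paths have an $O(|h|^{-3})$ bound,
attained on an open set. We also prove generic local recovery at every nonzero
delay, even with unknown coupling gain. At such a delay, a third diagram at
almost any time gives global recovery of both formation and gain.
\end{abstract}

\section{Introduction}
A zero-dimensional persistence diagram reduces a formation to the edge lengths
of a minimum spanning tree (MST). It forgets the other distances and the tree
itself, so one diagram leaves a continuum of possible shapes. When the agents
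follow a known law of motion, a later diagram places further constraints on the
initial shape. Bailey \cite{bailey} proved that, under spherical consensus, one
further diagram removes the continuous ambiguity. That theorem is local in the
formation, needs a short delay, and assumes a known coupling gain. Global
injectivity and unknown gains are both left open there. This paper addresses
all three restrictions.

\subsection{What a local inverse leaves undecided}
Formations of $n$ points on $\Sph$ have $2n-3$ degrees of freedom, and two
diagrams supply $2n-2$ numbers. A rank calculation shows that solutions are
isolated. Uniqueness depends on whether the single surplus number rejects all
the false ones.

False solutions can arise in three ways. The same tree can be folded into a
different shape. A different tree can carry the same edge lengths. Finally, a
configuration near a tie can exchange MST edges between the observations, so
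that corresponding bars in the two diagrams describe different pairs of agents.
None of these is visible in a neighborhood of the true formation.

\subsection{The model and the main results}
As in \cite{bailey}, the points obey
\begin{equation}\label{eq:flow}
 \dot p_i=S-s_ip_i,\qquad S=\sum_{j=0}^{n-1}p_j,\qquad s_i=p_i\cdot S.
\end{equation}
Write $\varphi_t$ for the flow, $D_0$ for the unlabeled $H_0$ diagram, and
$\df$ for the formation distance modulo $O(3)$ and permutations. Reflections
preserve the diagrams at all times, so they must be included among the
symmetries. Put
\[
 \Delta_h(p,r)=\max\{d_B(D_0(p),D_0(r)),\
                   d_B(D_0(\varphi_hp),D_0(\varphi_hr))\},
\]
where $d_B$ is the bottleneck distance. We prove three results.

\begin{enumerate}
\item \textbf{Global identifiability with an unknown tree.}
The edge lengths of a spanning tree and their first derivatives determine both
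the tree and a generic formation. The only exception is the four-vertex path,
for which one second derivative is also needed. Theorem~\ref{thm:structure}
proves this and excludes exchanges of MST edges.

\item \textbf{Global two-snapshot recovery with sharp conditioning.}
For generic $p$ and all sufficiently small $h\ne0$,
Theorem~\ref{thm:global} gives
\[
 \df(p,r)\le C|h|^{-\nu}\Delta_h(p,r)
 \qquad\text{for \emph{every} }r\in(\Sph)^n.
\]
Here $\nu=1$, except that $\nu=3$ when the MST of $p$ is a four-vertex path.
Neither exponent can be lowered, and one snapshot does not suffice. The
inequality also bounds the error of a best fit to arbitrary noisy diagrams.

\item \textbf{Arbitrary delays and unknown gains.}
For every $h\ne0$, two diagrams generically determine the formation and the
gain locally, however the MST changes in between. A third diagram makes the
recovery global (Theorem~\ref{thm:delay} and Corollary~\ref{cor:delay}).
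\end{enumerate}

\subsection{Relation to prior work}
The closest results are Theorems~3.1 and~4.1 of \cite{bailey}, which give the
generic rank of the tree observation and the local conditioning
$\Theta(1/|h|)$. We use the first, repeat the perturbation argument of the
second, and twice adapt the pole--equator witness introduced there.

For static Euclidean point clouds, Beers, Harrington, Leygonie, Lim, and Theran
\cite[Theorem~3]{beers} obtain generic identifiability from the barcodes in all
degrees when the critical framework is globally rigid. They rely on the
unlabeled rigidity theorem of Gortler, Theran, and Thurston \cite{gtt}. A tree
on at least three vertices is not rigid, so these theorems do not apply here.
We do borrow three ideas from rigidity theory. Comparing graphs through complex
measurement varieties comes from \cite{gtt}. The fact that equivalent generic
realizations share their stresses is due to Connelly \cite{connelly}. The
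removal of a codimension-two set in a topological argument follows Gortler,
Healy, and Thurston \cite{ght}.

Pineda Montoya et al.\ \cite{pineda} prove global recovery results for
lower-star persistence of a diffusing signal. Their complex is fixed, their
dynamics are linear, and their sample counts grow with the number of vertices.
Removing ambiguities by further generic samples is familiar in analytic
identification \cite{sontag}. The factorization of distances in
Section~\ref{sec:delay} reflects the known M\"obius structure of
\eqref{eq:flow} \cite{lipton}.

\subsection{Scope and organization}
Genericity is required only of the true formation. The admissible delay in the
global two-snapshot theorem depends on that formation and is not computed.
Section~\ref{sec:setting} fixes notation.
Sections~\ref{sec:structure}--\ref{sec:delay} prove the three results, and
Section~\ref{sec:scope} gives an obstruction on higher-dimensional spheres.

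\section{Formation geometry and tree measurements}\label{sec:setting}
\subsection{Formations and diagrams}
Fix $n\ge3$ and put $\Cn=(\Sph)^n$, $m=n-1$, and $d=2n-3$. Define
\[
 \df(p,r)=\min_{Q\in O(3),\,\pi\in\mathfrak S_n}\
          \max_i d_{\Sph}(Qp_i,r_{\pi(i)}).
\]
Configurations at distance zero are \emph{congruent}. A property is
\emph{generic} if it holds outside a proper algebraic subset of $\Cn$. We use
the standard dimension theory of semialgebraic sets \cite{bcr}.

A Rips edge enters at half its geodesic length. The finite points of $D_0(p)$
are then $(0,H_e(p))$, where $H(p)\in\R^m$ lists the half-lengths of an MST in
nondecreasing order. Collisions are allowed and zero-length bars are discarded.
Stability gives $d_B(D_0(p),D_0(r))\le\df(p,r)$ \cite{chazal}. Also,
\begin{equation}\label{eq:match}
 d_B(D_0(p),D_0(r))=\|H(p)-H(r)\|_\infty
\end{equation}
whenever the left side is less than $\frac12\min_eH_e(p)$. Indeed, none of the
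$m$ finite points of $D_0(p)$ can then be matched to the diagonal, $D_0(r)$ has
at most $m$ finite points, and the sorted bijection is optimal.

Write $q_{ij}=p_i\cdot p_j$, $u_{ij}=1-q_{ij}$, and $w_{ij}=s_i+s_j$.
Equation~\eqref{eq:flow} gives the closed system
\begin{equation}\label{eq:udot}
 \dot u_{ij}=-w_{ij}u_{ij},\qquad s_i=n-\sum_ju_{ij}.
\end{equation}

\subsection{The measurement variety of a tree}
An \emph{ordered tree} is a spanning tree $T$ with numbered edges
$T_1,\dots,T_m$. Isomorphisms must respect the numbering. An \emph{ordered MST}
is numbered by nondecreasing length. Set
\[
 F_T(p)=(q_{T_e},w_{T_e})_{e=1}^m\in\R^{2m},
\]
and call the target coordinates $q_e,w_e$. By \cite[Theorem~3.1]{bailey},
$DF_T$ has rank $d$ at generic $p$, with kernel the infinitesimal rotations.
We repeatedly use the following consequence: for generic $p$, the point
$F_T(p)$ avoids any given semialgebraic set of dimension less than $d$.

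Let $\Cn^{\C}=\{p\in(\C^3)^n:p_i\cdot p_i=1\}$, with the bilinear dot product.
This variety is smooth and irreducible. Its Gram matrices $G(p)=(q_{ij})$ form
the irreducible $d$-dimensional variety $\V$ of symmetric matrices with unit
diagonal and rank at most three. By the Takagi factorization, bounded matrices
in $\V$ have bounded representatives in $\Cn^{\C}$. Real configurations give
the compact set $\V_+$ of real positive semidefinite matrices in $\V$.

We also regard $F_T$ as a map on $\V$. The Zariski closure $Y_T$ of its image
is an irreducible hypersurface in $\C^{2m}$. Put $Y_T^+=F_T(\Cn)$.

Choose signs $\sigma_i=\pm1$ that alternate along $T$, and let
$\chi=\sum_i\sigma_i$. The numbers $w_e$ determine $s=(s_i)$ up to adding
$t\sigma$ for a scalar $t$.

Suppose that $R=S\cdot S=\sum_is_i$ is nonzero. Choose coordinates $(x,y)$ on
$S^\perp\subset\C^3$ in which the quadratic form is $xy$. They may be rescaled
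to $(\lambda x,y/\lambda)$. The projections $(x_i,y_i)$ of the points satisfy
\begin{equation}\label{eq:null}
\begin{gathered}
 x_iy_i=\rho_i:=1-s_i^2/R,\qquad
 \tfrac12(x_iy_j+x_jy_i)=c_{ij}:=q_{ij}-s_is_j/R,\\
 \sum_ix_i=\sum_iy_i=0.
\end{gathered}
\end{equation}
Thus $x_iy_j$ and $x_jy_i$ are the roots of
\begin{equation}\label{eq:roots}
 \zeta^2-2c_{ij}\zeta+\rho_i\rho_j=0.
\end{equation}
If all $\rho_i\ne0$, then $x_i/x_j=x_iy_j/\rho_j$ has at most two values on
each edge. In that case $s$ and the $q_e$ leave at most $2^m$ Gram matrices.

\section{The global structural theorem}\label{sec:structure}
A \emph{competitor} of $(p,T)$ is a triple $(r,T',T'')$, with $r\in\Cn$, such
that
\begin{itemize}
\item the ordered trees $T',T''$ are equal or are both ordered MSTs of $r$;
\item $F_{T'}(r)$ and $F_T(p)$ agree, except possibly in the coordinates $w_e$
with $e\in J:=\{e:T'_e\ne T''_e\}$.
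\end{itemize}
The set $J$ records edges exchanged between two observations. The competitor is
\emph{trivial} if $J=\emptyset$ and a congruence carries $(p,T)$ to $(r,T')$.

\begin{theorem}[Global identifiability for all trees]\label{thm:structure}
For generic $p\in\Cn$ and every ordered tree $T$, the following hold.
\begin{enumerate}
\item If $T$ is not a four-vertex path, every competitor of $(p,T)$ is trivial.
\item Let $T$ be a four-vertex path with outer edges numbered $a,b$. Every
competitor has $a,b\notin J$ and $T'_a\cap T'_b=\emptyset$. It is trivial if,
in addition,
\[
 (\ddot u_{T_a}-\ddot u_{T_b})(p)=(\ddot u_{T'_a}-\ddot u_{T'_b})(r).
\]
\end{enumerate}
\end{theorem}

The next three subsections treat the three sources of false solutions.

\subsection{One tree: a collision witness}
Assume $n\ge5$. Label a leaf of $T$ by $0$ and its neighbor by $1$. We show that
$F_T$ has degree one by working near a configuration with $p_0=p_1$. The main
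difficulty is that complex solutions might escape to infinity there.

\begin{lemma}\label{lem:bounded}
Along a sequence in $\Cn^{\C}$ on which $F_T$ is bounded, $s$ is bounded. If
every $R-s_i^2$ also stays away from zero, the Gram matrices are bounded.
\end{lemma}

\begin{proof}
Suppose there are vectors $N$, varying along the sequence, such that $N\cdot N$
and all $p_i\cdot N$ are bounded and all $N\cdot N-(p_i\cdot N)^2$ stay away
from zero. We claim that the Gram matrices are bounded.

A complex rotation puts $p_0=e_3$ and $N=(\alpha,0,p_0\cdot N)$, so $N$ is
bounded. If $p_j$ is bounded, then $p_j,N,p_j\times N$ is a bounded basis whose
determinant $N\cdot N-(p_j\cdot N)^2$ stays away from zero. A tree neighbor
$p_i$ has bounded products with $p_j$ and $N$. The square of its product with
$p_j\times N$ is the Gram determinant of $p_i,p_j,N$, which is also bounded.
Hence $p_i$ is bounded, and the claim follows along the tree.

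Write $s=s^0+t\sigma$ with $s^0$ bounded. If $|t|\to\infty$ on a subsequence,
then $N=S/t$ satisfies $N\cdot N=R/t^2\to0$ and $p_i\cdot N\to\sigma_i$. The
claim bounds the Gram matrices and hence their row sums $s_i$, a contradiction.
For the second assertion take $N=S$.
\end{proof}

\begin{lemma}[Collision witness]\label{lem:witness}
There is $p^*\in\Cn$ spanning $\R^3$, with $p_0^*=p_1^*$, such that
\begin{enumerate}
\item[(a)] $DF_T(p^*)$ has rank $d$;
\item[(b)] $s_1,\dots,s_m$, together with the inner products on any $n-4$ edges
of $T-\{0\}$, are algebraically independent over $\mathbb Q$;
\item[(c)] if $r\in\Cn^{\C}$ has $r_0=r_1$ and the same $s$ and $(q_e)$ as
$p^*$, then $G(r)=G(p^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\C$. Take small $z_2,\dots,z_m\in\C$ and put
\[
 z_0=z_1=-\tfrac12\sum_{i\ge2}z_i,\qquad
 p_i=\bigl(z_i,\sqrt{1-|z_i|^2}\bigr).
\]
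Then $S$ is vertical, and \eqref{eq:null} holds with $(x_i,y_i)=(z_i,\bar z_i)$.
The rotations of these configurations fill an open subset of the connected
analytic manifold $\{p_0=p_1\}$. Almost all of them span $\R^3$. We verify each
property for almost every $z$.

(a) By analyticity, one point of rank $d$ in $\{p_0=p_1\}$ suffices. Choose a
second leaf $l$, with neighbor $j$. Put $p_l=e_3$ and
$p_i=(\cos\theta_i,\sin\theta_i,0)$ for $i\ne l$, where $\theta_0=\theta_1=0$
and the angles are otherwise distinct modulo $\pi$. Let $v\in\ker DF_T$.
Subtract a rotation so that $v_l=0$ and $v_1$ is vertical. On an equatorial
edge $ik$ we have
$\delta q_{ik}=\sin(\theta_k-\theta_i)(\delta\theta_i-\delta\theta_k)$.
Since $T-\{0,l\}$ is connected,
\[
 v_0=\alpha e_2+\beta_0e_3,\qquad v_i=\beta_ie_3\quad(i\ne0,l).
\]
The edge $lj$ gives $\beta_j=0$, and the coordinates $w_e$ give
$\delta s=t\sigma$. Computing $\delta s_j$ and $\sum_i\delta s_i-2\delta s_l$
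yields
\[
 t\sigma_j=\alpha\sin\theta_j,\qquad
 (\chi-2\sigma_l)t=2\alpha\sum_{i\ne l}\sin\theta_i.
\]
As $n\ge5$, some vertex lies outside $\{0,1,j,l\}$. Its angle can be chosen to
make this system nonsingular. Then $t=\alpha=0$ and $\beta_i=\delta s_i=0$.

(b) For an edge $e$ of $T-\{0\}$, let $Z_e$ be the sum of the $z_i$ on the side
of $e$ not containing $1$. Turning that side changes $\sum_iz_i$ at the rate
$\mathrm iZ_e$. For $e\ne f$, the two sides are distinct nonempty subsets of
$\{2,\dots,m\}$, so $Z_e,Z_f$ are independent over $\R$ for almost every $z$.
The equation $\sum_iz_i=0$ can then be solved locally for the angles across $e$
and $f$. The radii $|z_1|,\dots,|z_m|$ and the other $n-4$ edge angles remain
free. Since $|z_i|^2=1-s_i^2/R$, the functions listed in (b) take an open set
of values. Each nonzero rational polynomial in them therefore vanishes only on
a null set.

(c) Write $z_i=|z_i|e^{\mathrm i\theta_i}$. By \eqref{eq:roots}, after
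rescaling, $r$ has coordinates $x_i=\bar y_i=|z_i|e^{\mathrm i\theta_i'}$, with
$\theta_i'-\theta_j'=\pm(\theta_i-\theta_j)$ on each edge of $T-\{0\}$. If all
signs agree, the Gram matrices agree.

Fix a nonconstant choice of signs. It suffices to show that the analytic
function $\sum_i|z_i|e^{\mathrm i\theta_i'}$ does not vanish identically.
Suppose it does. Fix the angles at a point where no two of $z_1,\dots,z_m$ are
parallel. Choose adjacent edges $ij,jl$ with opposite signs, and normalize
$\theta_j=\theta_j'=0$. Varying the radii subject to $\sum_kz_k=0$ shows that
$(\sin\theta_k')_{k\ge1}$ is a linear combination of $(\cos\theta_k)_{k\ge1}$
and $(\sin\theta_k)_{k\ge1}$. The entry $j$ forces the first coefficient to be
zero. The entries $i$ and $l$ force the second to be both $1$ and $-1$.
\end{proof}

\begin{lemma}[No escape]\label{lem:escape}
If $r^k\in\Cn^{\C}$ and $F_T(r^k)\to F_T(p^*)$, then $G(r^k)$ is bounded.
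\end{lemma}

\begin{proof}
Suppose $\|G(r^k)\|\to\infty$. We pass to subsequences freely. Let $s,R,q_e$
denote the values at $p^*$, let primes denote limits along $r^k$, and put
$K=\mathbb Q(s_1,\dots,s_m)$.

By Lemma~\ref{lem:bounded}, $s'=s+t\sigma$ for some $t\in\C$, and some vertex
$j$ satisfies
\[
 (s_j+t\sigma_j)^2=R'=R+\chi t.
\]
This quadratic in $t$ has discriminant $\chi^2-4\chi\sigma_js_j+4R$, where
$R=2s_1+s_2+\dots+s_m$. The discriminant has degree exactly one in the
independent numbers $s_i$, so it is not a square in $K$. Thus $t$ lies in the
algebraic closure $\bar K$ but not in $K$.

It follows that $s_j'\ne0$, so $R'\ne0$. Also $s_i'\ne\pm s_j'$ for $i\ne j$,
since equality would give $t\in K$ or $\sigma_is_i=\sigma_js_j$. Hence
$\rho_j'=0$ and all other $\rho_i'$ are nonzero. For a neighbor $i$ of $j$,
\[
 c_{ij}'=q_{ij}-s_i'/s_j'\ne0,
\]
because $q_{ij}=1$ on the edge $01$ and $q_{ij}\notin\bar K$ on the other edges.

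Perturb the sequence slightly so that $\rho_j\ne0$, and rescale so that
$x_j=y_j=\eps\to0$. Root $T$ at $j$. On an edge $e$ from a parent $a\ne j$ to a
child $b$, equation \eqref{eq:roots} gives
\[
 x_b/x_a\to\lambda_e\ne0,\qquad \rho_a'\lambda_e+\rho_b'/\lambda_e=2c_e'.
\]
On an edge $e=jb$, one of $\eps x_b,\eps y_b$ tends to $\lambda_e:=2c_e'$ and
the other tends to zero. Let $I$ be the union of the branches at $j$ with
$\eps x_b\to\lambda_e$, and let $I'$ be the union of the others. For $i\in I$,
\[
 \eps x_i\to\prod_{e\in[j,i]}\lambda_e\ne0,\qquad y_i=\rho_i/x_i=O(|\eps|),
\]
where $[j,i]$ is the tree path. On $I'$ the roles of $x$ and $y$ are exchanged.
If $I$ or $I'$ were empty, all products $x_ay_b$ would be bounded, and so would
the Gram matrices. Thus both are nonempty, and in particular $j\ne0$.

Multiplying $\sum_ix_i=0$ by $\eps$ gives, in the limit,
\begin{equation}\label{eq:relation}
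 \sum_{i\in I}\ \prod_{e\in[j,i]}\lambda_e=0.
\end{equation}
Since $\lambda_{01}\in\bar K\setminus\{0\}$, the left side is a polynomial over
$\bar K$ in the other $\lambda_e$. Distinct vertices give distinct monomials,
except for the pair $0,1$. So the polynomial is nonzero unless $I=\{0,1\}$ and
$\lambda_{01}=-1$. That case would give
\[
 0=\rho_0'+\rho_1'+2c_{01}'=4-4s_1^2/R',
\]
hence $s_j'=\pm s_1$ and $t\in K$, which is false.

As $q_e\in\bar K(\lambda_e)$, relation \eqref{eq:relation} makes the inner
products on the edges $e\ne01$ with child in $I$ algebraically dependent over
$K$. By Lemma~\ref{lem:witness}(b), there are at least $n-3$ such edges. The
same holds for $I'$. But $T-\{0\}$ has $n-2<2(n-3)$ edges.
\end{proof}

\begin{proposition}\label{prop:birational}
For $n\ge5$, the map $F_T:\V\to Y_T$ is birational.
\end{proposition}

\begin{proof}
Suppose its degree exceeds one. By generic smoothness, there is a dense
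Zariski-open set $Y^\circ$ of smooth points of $Y_T$ with two properties. Each
point has at least two preimages in $\V$, and at each of its preimages in
$\Cn^{\C}$ the image of $DF_T$ is the tangent space of $Y_T$.

Choose $p^k\to p^*$ with $F_T(p^k)\in Y^\circ$. Choose $r^k$ with
$F_T(r^k)=F_T(p^k)$ and $G(r^k)\ne G(p^k)$. By Lemma~\ref{lem:escape} we may
assume $r^k\to r\in\Cn^{\C}$. We may also assume that unit conormals of $Y_T$
at $F_T(p^k)$ converge to a covector $\omega$. It annihilates the images of both
$DF_T(p^*)$ and $DF_T(r)$.

At $p^*$ the rank is $2m-1$ and $Dq_{01}=0$. Hence $\omega$ is a multiple of the
coordinate $q_{01}$, and so $Dq_{01}=0$ at $r$. This says that $r_0$ and $r_1$
are parallel. Since $r_0\cdot r_1=1$, they are equal. Now
$s(r)=s(p^*)+t\sigma$, and $s_0=s_1$ holds at both configurations, so $t=0$.
Lemma~\ref{lem:witness}(c) gives $G(r)=G(p^*)$.

The matrix $G(p^*)$ has rank three, so it is a smooth point of $\V$, with
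tangent space $T_{p^*}\Cn^{\C}$ modulo rotations. By
Lemma~\ref{lem:witness}(a), $F_T$ is injective on $\V$ near it. This contradicts
$G(r^k)\ne G(p^k)$.
\end{proof}

\subsection{Different trees: continuation of real images}
\begin{lemma}\label{lem:continue}
Let $n\ge5$ and $v\in\R^{2m}$. If $(Y_T^++v)\cap Y_{T'}^+$ has dimension $d$,
then $Y_T^++v=Y_{T'}^+$.
\end{lemma}

\begin{proof}
Irreducibility gives $Y_T+v=Y_{T'}$. By Proposition~\ref{prop:birational},
\[
 \iota(p)=F_{T'}^{-1}(F_T(p)+v)
\]
is a rational map, defined over $\R$, from $\Cn^{\C}$ to the projective closure
of $\V$. Its source is smooth, so it is regular outside a set of codimension at
least two.

Let $B$ be the closed set of $p\in\Cn$ such that $F_T(p)+v=F_{T'}(r)$ for some
$r$ lying on a great circle. These values of $F_{T'}$ form a set of dimension at
most $n-1$. The locus where some $S\times p_i=(S-p_i)\times p_i$ vanishes has
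codimension at least two. Off that locus, $R$ and all $\rho_i$ are nonzero. By
\eqref{eq:roots}, the fibers of $F_T$ there have dimension at most four: one
for $t$ and three for rotations. Therefore
\[
 \dim B\le\max\{2n-2,\,n+3\}=2n-2.
\]

Remove $B$ and the indeterminacy locus from $\Cn$. The remainder $M$ is
connected and dense. The set $M_+=\{p\in M:\iota(p)\in\V_+\}$ is closed in $M$
by compactness of $\V_+$. For $p\in M_+$, the matrix $\iota(p)$ has rank three,
since $p\notin B$. Nearby real symmetric matrices of rank at most three are
positive semidefinite, so $M_+$ is open. It is nonempty, because a generic point
of the given intersection has a unique preimage under $F_{T'}$, and this
preimage lies in $\V_+$. Thus $M_+=M$. Density and compactness give
$Y_T^++v\subset Y_{T'}^+$. The other inclusion is symmetric.
\end{proof}

\begin{corollary}\label{cor:trees}
Let $n\ge5$. If $Y_T^+\cap Y_{T'}^+$ has dimension $d$, then $T$ and $T'$ are
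isomorphic. Moreover, $Y_T$ is not invariant under the translations along any
real line.
\end{corollary}

\begin{proof}
For the first claim, Lemma~\ref{lem:continue} reduces us to reading $T$ from
$Y_T^+$. Fix $e\ne f$. Deleting these edges leaves components $A,B,C$, with $B$
in the middle. Consider the slice of $Y_T^+$ on which $q_e=q_f=0$ and all other
$q_g=1$. Each component then occupies one point, and the inner product $x$
between $A$ and $C$ ranges over $[-1,1]$. For an edge $g$ inside $A$, $B$, or
$C$, the coordinate $w_g$ is respectively
\[
 2(|A|+|C|x),\qquad 2|B|,\qquad 2(|C|+|A|x).
\]
Thus $Y_T^+$ determines the set $E(e,f)$ of edges inside $B$.

A third edge $g$ lies on the path between $e$ and $f$ exactly when
$f\notin E(e,g)$ and $e\notin E(f,g)$. Two edges are adjacent exactly when no
edge lies between them. The maximal families of pairwise adjacent edges are the
nonleaf vertices, and these determine $T$.

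For the second claim, note that $Y_T^+$ contains a neighborhood, in the real
points of $Y_T$, of a generic value $F_T(p)$. If $Y_T$ were invariant along a
line, a small $v\ne0$ on that line would satisfy the hypothesis of
Lemma~\ref{lem:continue} with $T'=T$. Then $Y_T^++v=Y_T^+$, contrary to
compactness.
\end{proof}

\subsection{Changing trees: the codimension of ties}
\begin{lemma}\label{lem:ties}
Let the ordered trees $T',T''$ differ at the indices in $J$. The configurations
having both as ordered MSTs, with distinct positive edge lengths, form a set of
dimension at most $2n-|J|$.
\end{lemma}

\begin{proof}
Assume the set is nonempty. For each $e$, the first $e$ edges of either tree
span the components of the same threshold graph. Hence $T_e'$ and $T_e''$ merge
the same two clusters. If $e\in J$, they impose a tie between two distances.

For a cluster $A$, let $j_A$ be the number of ties imposed inside it. Let
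$X_A\subset(\Sph)^A$ be the set of collision-free configurations satisfying
them, and let $X_A^-$ be the subset containing an antipodal pair. We prove by
induction over the merges that
\[
 \dim X_A\le2|A|-j_A,\qquad \dim X_A^-\le2|A|-j_A-1.
\]
Singletons are clear. For a merge of $A$ and $B$, put
$D=2|A\cup B|-j_A-j_B$. All sets involved are rotation invariant. So a condition
lowers dimension by at least $c$ if, for each fixed pair $(x,y)$ of
configurations of $A$ and $B$, it holds for $(x,Qy)$ only on a set of $Q\in\SO$
of codimension at least $c$.

Configurations with an antipodal pair across the merge therefore have dimension
at most $D-2$. So do those in $X_A^-\times X_B^-$. Both families satisfy both
required bounds.

For the remaining configurations, a tie at this merge has the form
\[
 x_a\cdot Qy_b=x_{a'}\cdot Qy_{b'},\qquad (a,b)\ne(a',b').
\]
Since $\SO$ spans the $3\times3$ matrices, this holds for all $Q$ only if
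$(x_{a'},y_{b'})=\pm(x_a,y_b)$. The plus sign requires a collision, and the
minus sign requires antipodal pairs in both clusters. Hence a tie lowers the
dimension by one. This applies equally when just one cluster contains an
antipodal pair, and both bounds follow.
\end{proof}

\subsection{Completion of the proof}
\begin{proof}[Proof of Theorem~\ref{thm:structure}]
There are finitely many triples of trees, so fix $T,T',T''$. We may assume that
the pair distances of $p$ are distinct and positive. If the values $F_T(p)$
admitting a competitor with these trees have dimension less than $d$,
genericity excludes them. Assume they have dimension $d$.

Suppose $J\ne\emptyset$. By Lemma~\ref{lem:ties}, the possible $r$ have
dimension at most $d-|J|$ modulo rotations. Freeing the coordinates $w_e$,
$e\in J$, in their images gives a set $W$ of dimension at most $d$. It meets
$Y_T$ in dimension $d$, so $Y_T$ is a component of its Zariski closure.
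Consequently,
\begin{equation}\label{eq:cylinder}
 Y_T\text{ is invariant along the }w_e\text{-axis for every }e\in J.
\end{equation}

\emph{The case $n\ge5$.} Corollary~\ref{cor:trees} gives $J=\emptyset$ and then
$T'\cong T$. Proposition~\ref{prop:birational} shows that the competitor is
trivial for generic $p$.

\emph{The case $n=3$.} All ordered trees are isomorphic, and $F_T$ determines
the Gram matrix linearly. The equation of $Y_T$ is $w_1-w_2=q_1-q_2$, so
\eqref{eq:cylinder} forces $J=\emptyset$.

\emph{The case $n=4$.} Let $U$ be the sum of the six $u_{ij}$, and let $\bar e$
be the pair disjoint from a pair $e$. Then
\begin{equation}\label{eq:four}
 w_e=8-U-u_e+u_{\bar e}.
\end{equation}
For a star, $F_T$ is an affine isomorphism in the six off-diagonal Gram entries,
and it identifies $Y_T$ with $\{\det G=0\}$. This hypersurface is invariant
along no real line, since $I$ is nonsingular while $I+xE$ is singular for some
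$x$ whenever $E\ne0$ is real symmetric. For a path with outer edges $a,b$,
$Y_T$ is the hyperplane
\begin{equation}\label{eq:plane}
 w_a-w_b=2(q_a-q_b).
\end{equation}
So $Y_T$ determines $T$ up to isomorphism, and the star case follows.

Let $T$ be a path with middle edge numbered $c$. By \eqref{eq:cylinder},
$J\subset\{c\}$. If $J=\emptyset$, then $Y_{T'}=Y_T$ and $T'\cong T$. Suppose
$J=\{c\}$ and the edges $T_a',T_b'$ meet, say as $01,02$. The tie and
\eqref{eq:plane} give
\[
 r_3\cdot(r_i-r_j)=0,\qquad r_3\cdot(r_1-r_2)=q_a-q_b\ne0
\]
for distinct $i,j\in\{0,1,2\}$. These equations leave at most two positions for
$r_3$. With $w_c$ free, the resulting values have dimension at most $4<d$,
contrary to assumption. So in either case we may relabel to make $T'=T$ the
path $0,1,2,3$.

By \eqref{eq:four}, $p$ and $r$ share $u_{01},u_{12},u_{23}$, and $U$. Put
\[
 g=u_{01}-u_{23},\qquad \Psi=(u_{12}-u_{03})^2+(u_{02}-u_{13})^2.
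\]
Equations \eqref{eq:udot} and \eqref{eq:four} give
\[
 \dot g=g\,(U+u_{01}+u_{23}-8),\qquad \dot U=U(U-8)+g^2+\Psi.
\]
Thus $\ddot g-g\Psi$ is a polynomial in $u_{01},u_{23},U$. As $g\ne0$, the
additional hypothesis makes $\Psi$ agree as well. Expansion of the determinant
shows that exchanging $q_{02}$ and $q_{13}$ changes $\det G(p)$ by
\begin{equation}\label{eq:swap}
 \pm2(q_{02}-q_{13})(q_{01}-q_{23})(q_{12}-q_{03})\ne0.
\end{equation}

If $J=\emptyset$, then $w_{12}$ also determines $u_{03}$. Hence $G(r)$ is $G(p)$
or the exchanged matrix. The latter is nonsingular by \eqref{eq:swap}, so
$G(r)=G(p)$.

If $J=\{c\}$, then $r$ has at most four parameters modulo rotations. To exclude
it for generic $p$, we show that $u_{01},u_{12},u_{23},U,\Psi$ are independent
on $\mathcal C_4$. The first four are independent because $F_T$ has rank five.
Fixing them leaves a plane of symmetric matrices, with coordinates $u_{03}$ and
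$u_{02}-u_{13}$, in which the level sets of $\Psi$ are circles. Dependence would
put an arc of the circle through a generic $G(p)$ inside $\{\det G=0\}$. The
whole circle would then lie there. It contains the exchanged matrix,
contradicting \eqref{eq:swap}.
\end{proof}

\section{Two-snapshot recovery and global conditioning}\label{sec:global}
Let $\mathcal U_n$ be the complement of a proper algebraic subset of $\Cn$,
chosen so that Theorem~\ref{thm:structure} holds on it, every $DF_T$ has rank
$d$, and all pair distances are distinct and lie in $(0,\pi)$. It is open,
dense, and of full measure. For $p\in\mathcal U_n$, put $\nu(p)=3$ if $n=4$ and
the MST of $p$ is a path, and $\nu(p)=1$ otherwise.

\begin{theorem}[Global recovery from two snapshots]\label{thm:global}
Let $n\ge3$ and let $\mathcal K\subset\mathcal U_n$ be compact. There are
$C,h_0>0$ such that
\begin{equation}\label{eq:global}
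 \df(p,r)\le C|h|^{-\nu(p)}\Delta_h(p,r)
\end{equation}
for all $p\in\mathcal K$, all $r\in\Cn$, and all $0<|h|<h_0$. In particular,
any configuration with the same two diagrams as $p$ is congruent to $p$.

No $p\in\mathcal U_n$ admits an exponent below $1$. For $n=4$, there is a
nonempty open set of $p$ admitting no exponent below $3$.
\end{theorem}

\begin{proof}
We first record how the data detect a second derivative when $n=4$. For
disjoint pairs $a,b$ and $g=u_a-u_b$, equation \eqref{eq:four} gives
$\frac{d}{dt}\log(u_a/u_b)=2g$. The trapezoidal error formula then yields,
uniformly in the configuration,
\begin{equation}\label{eq:trap}
 h\bigl(g(0)+g(h)\bigr)-\Bigl[\log\frac{u_a}{u_b}\Bigr]_0^h
 =\frac{h^3}{6}\,\ddot g(0)+O(h^4).
\end{equation}

If \eqref{eq:global} fails, there are sequences $p^k\to p\in\mathcal K$,
$r^k\to r\in\Cn$, and $0\ne h_k\to0$ with
\begin{equation}\label{eq:contra}
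 \Delta_k:=\Delta_{h_k}(p^k,r^k)<|h_k|^{\nu(p)}\df(p^k,r^k)/k.
\end{equation}
The ordered MST $T$ of $p$ is also that of $p^k$ and $\varphi_{h_k}p^k$ for
large $k$. Along a subsequence, fixed trees $T'$ and $T''$ are ordered MSTs of
$r^k$ and $\varphi_{h_k}r^k$. Both are then ordered MSTs of $r$. Since
$u=1-\cos2H$, equation \eqref{eq:match} gives
\[
 |u_{T_e'}(r^k)-u_{T_e}(p^k)|\le2\Delta_k,\qquad
 |u_{T_e''}(\varphi_{h_k}r^k)-u_{T_e}(\varphi_{h_k}p^k)|\le2\Delta_k.
\]
Thus the coordinates $q_e$ agree in the limit. When $T_e'=T_e''$, subtract the
values at the two times and divide by $h_k$. As $\Delta_k=o(|h_k|)$, the
derivatives $\dot u_e$ agree in the limit, and so do the $w_e$. Hence
$(r,T',T'')$ is a competitor of $(p,T)$.

If $T$ is a four-vertex path, Theorem~\ref{thm:structure} shows that the edges
$T_a'=T_a''$ and $T_b'=T_b''$ are disjoint. Then \eqref{eq:trap} applies to both
sequences. Its left sides differ by $O(\Delta_k)=o(|h_k|^3)$, so the limiting
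values of $\ddot g$ agree. In every case the competitor is therefore trivial.

After a fixed congruence, $r^k\to p$ and $T'=T''=T$. We finish with the local
argument of \cite[Theorem~4.1]{bailey}. Write $u_T=(u_{T_e})_e$. The maps
$(u_T,(u_T\circ\varphi_h-u_T)/h)$ converge in $C^1$ to $(u_T,\dot u_T)$, which
is an immersion at $p$ modulo rotations. For small $h$ they are thus uniformly
bi-Lipschitz on one quotient neighborhood. This gives
$\df(p^k,r^k)=O(\Delta_k/|h_k|)$, contradicting \eqref{eq:contra}.

For the first lower bound, turn a leaf of the MST of $p$ slightly about its
neighbor. This produces a noncongruent $r$ with $H(r)=H(p)$. All speeds are at
most $n$, so stability gives $\Delta_h(p,r)\le2n|h|$.

For the second, place four points $p^\circ$ in order on a short arc, with
distinct gaps. Their MST $T$ is the path $0,1,2,3$. The value of $F_T$
determines $q_{01},q_{12},q_{23},q_{03}$. By the equality case of the triangle
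inequality, $F_T(p^\circ)$ has only one preimage in $\V_+$. By compactness, if
$p$ is near $p^\circ$, every $r\in\mathcal C_4$ with $F_T(r)=F_T(p)$ has $T$ as
its unique ordered MST.

Take a generic such $p$. Changing $(q_{02},q_{13})$ to $(q_{02}+x,q_{13}-x)$
defines a line of matrices on which $F_T$ is constant. Since $DF_T(p)$ has rank
five, the line crosses $\{\det G=0\}$ transversally at $G(p)$. It therefore
enters the positive definite cone, and it leaves that cone at a second matrix
$G(r)\in\V_+$. A congruence between $p$ and $r$ would preserve the ordered MST
and so fix every label. Hence they are not congruent.

By Sard's theorem and genericity of $p$, $DF_T(r)$ also has rank five. Apply the
implicit function theorem at $h=0$ to $u_{01},u_{12},u_{23}$ and the difference
quotients of $u_{01},u_{12}$. It gives $r_h\to r$ whose observations match those
of $p$, except possibly for $u_{23}(h)$. By \eqref{eq:trap}, the remaining
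discrepancy is $O(|h|^3)$. Thus $\Delta_h(p,r_h)=O(|h|^3)$, while
$\df(p,r_h)\to\df(p,r)>0$.
\end{proof}

\begin{corollary}[Noisy diagrams]
Let $p\in\mathcal K$ and $0<|h|<h_0$. Suppose two arbitrary diagrams lie within
bottleneck distance $\eps$ of $D_0(p)$ and $D_0(\varphi_hp)$. Any
$\hat p\in\Cn$ minimizing the larger of the two discrepancies from these
diagrams satisfies $\df(p,\hat p)\le2C\eps|h|^{-\nu(p)}$.
\end{corollary}

\begin{proof}
A minimizer exists by compactness and stability. Its discrepancy is at most
$\eps$, so $\Delta_h(p,\hat p)\le2\eps$.
\end{proof}

\section{Arbitrary delays and unknown gains}\label{sec:delay}
Over a long delay the MST can change, so we consider all pairs of ordered
trees. Define the analytic map
\[
 \Phi_{T,T'}(p,t)=\bigl(u_T(p),u_{T'}(\varphi_tp)\bigr)\in\R^{2n-2}.
\]
Multiplying \eqref{eq:flow} by a gain $\kappa>0$ replaces $\varphi_t$ by
$\varphi_{\kappa t}$. An unknown gain thus amounts to treating $t$ as a variable.

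\begin{theorem}[Full rank at every delay]\label{thm:delay}
Fix $n\ge3$ and $h\ne0$. For $p$ outside a proper analytic subset of $\Cn$, and
for all $T,T'$, the differential of $\Phi_{T,T'}$ at $(p,h)$ has rank $2n-2$.
Its kernel consists of the infinitesimal rotations.
\end{theorem}

\begin{proof}
By analyticity, one witness for each pair of trees suffices. Let $0$ be a leaf
of $T$, with neighbor $1$. Put $p_1,\dots,p_m$ at distinct points of a short
equatorial arc, and put $p_0$ off the equator. Let $(v,\vartheta)$ be a kernel
vector, where $\vartheta$ is the variation of time.

The edges of $T-\{0\}$ force all equatorial angles to vary equally. Hence
$\delta u_{ij}=0$ for \emph{all} $i,j\ge1$. Put $\beta_i=\delta u_{0i}$. It is
enough to prove $\beta=0$ and $\vartheta=0$: the Gram matrix is then stationary,
and $p$ spans $\R^3$, so $v$ is a rotation.

Let $\ell_i(t)=\exp\int_0^ts_i$. By \eqref{eq:udot},
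\begin{equation}\label{eq:ell}
 u_{ij}(t)=\frac{u_{ij}(0)}{\ell_i\ell_j},\qquad
 \dot\ell_i=n\ell_i-\sum_j\frac{u_{ij}(0)}{\ell_j},\qquad \ell_i(0)=1.
\end{equation}
Let $\eta_i$ be the variation of $\log\ell_i(h)$, including that of time. It is
linear in $(\beta,\vartheta)$. The remaining kernel equations are
\begin{equation}\label{eq:kernel}
\begin{gathered}
 \beta_1=0,\qquad \eta_0+\eta_i=\beta_i/u_{0i}\quad(0i\in T'),\\
 \eta_i+\eta_j=0\quad(ij\in T',\ i,j\ge1).
\end{gathered}
\end{equation}
This is a square system in $(\beta,\vartheta)$. Its coefficients remain
continuous as the arc shrinks to a point. So it suffices to prove it
nonsingular when $u_{ij}=0$ for $i,j\ge1$ and all $u_{0i}$ equal some
$a\in(0,2)$.

When $u_{ij}=0$ for $i,j\ge1$ and $u_{0i}=a_i$, substitution verifies that
\eqref{eq:ell} is solved by
\[
\begin{gathered}
 \ell_i=e^{nt}(1-a_i\xi),\qquad \ell_0=e^{nt}\prod_{i\ge1}(1-a_i\xi),\\
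 \int_0^{\xi}\prod_{i\ge1}(1-a_ix)\,dx=\tau:=\frac{1-e^{-2nt}}{2n}.
\end{gathered}
\]
At $t=h$ and $a_i=a$, put $L=1-a\xi$. Then $L^n=1-na\tau$, so $L$ ranges over an
interval of positive numbers different from $1$. Differentiating and using
$\beta_1=0$ gives
\begin{align}
 \eta_i-\eta_1&=-\xi\beta_i/L\qquad(i\ge1),\label{eq:v1}\\
 \eta_0-n\vartheta&=\textstyle\sum_{i\ge1}(\eta_i-n\vartheta),\label{eq:v2}\\
 L^n(\eta_0-n\vartheta)&=-\tau\textstyle\sum_i\beta_i-mae^{-2nh}\vartheta.
 \label{eq:v3}
\end{align}
For \eqref{eq:v3}, note that $\ell_0$ is symmetric in the $a_i$ and equals
$e^{nt}L^m$ when they coincide.

By \eqref{eq:v1}, the equation for an edge $0i\in T'$ becomes
\[
 \eta_i=L\eta_1-(1-L)\eta_0.
\]
All $T'$-neighbors of $0$ thus share a value $\eta$. By \eqref{eq:kernel},
$\eta_i=\pm\eta$ for every $i\ge1$, with signs depending only on $T'$. If
$\eta=0$, then $\beta=0$ and $\eta_0=0$, and \eqref{eq:v2} gives $\vartheta=0$.

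Otherwise scale to $\eta=1$ and put $M=\sum_{i\ge1}\eta_i$. Then
\[
 \eta_0=\frac{L\eta_1-1}{1-L},\qquad n\vartheta=\frac{M-\eta_0}{m-1},
\]
and \eqref{eq:v3} becomes
\[
 \frac{L^n(m\eta_0-M)}{m-1}
 =\frac{L(1-L^n)}{n(1-L)}(M-m\eta_1)
  -\frac{me^{-2nh}}{n\tau}(1-L^n)\vartheta.
\]
This is not an identity of rational functions of $L$. If $\eta_1=-1$, only the
left side has a pole at $L=1$. If $\eta_1=1$, then $\eta_0=-1$ and $\vartheta$
is constant. The coefficient of $L$ would force $M=m$, and setting $L=1$ would
give $-2m/(m-1)=0$. Hence \eqref{eq:kernel} is nonsingular for all but finitely
many $a$.
\end{proof}

\begin{corollary}[Recovery at an arbitrary delay]\label{cor:delay}
Fix $n\ge3$ and $h\ne0$.
\begin{enumerate}
\item For each gain $\kappa>0$ and almost every $p$, the diagrams at times $0,h$
determine the formation and the gain near $(p,\kappa)$, with a Lipschitz inverse.
\item Suppose the gain is known. For almost every $p$, only finitely many
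formations share these two diagrams. For all but countably many $t$, the
diagrams at times $0,h,t$ determine $p$ in $\Cn$ up to congruence.
\item Suppose the gain is unknown. For almost every $(p,\kappa)$ and all but
countably many $t$, the diagrams at times $0,h,t$ determine $(p,\kappa)$ in
$\Cn\times(0,\infty)$ up to congruence.
\end{enumerate}
The exceptional times may depend on $(p,\kappa)$.
\end{corollary}

\begin{proof}
Almost every $p$ has distinct pair distances in $(0,\pi)$ at both times. The two
ordered MSTs are then locally constant. Part~1 follows from \eqref{eq:match},
Theorem~\ref{thm:delay} at the delay $\kappa h$, and the inverse function theorem.

For a known gain, each map $\Phi_{T,T'}(\cdot,\kappa h)$ has its maximal rank
$d$ almost everywhere. The points where a smooth map has rank less than $d$ have
an image of zero $d$-dimensional Hausdorff measure \cite[3.4.3]{federer}. So the
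data of almost every $p$ avoid these images for all pairs of trees. Every
preimage of the data is then isolated modulo rotations, and compactness leaves
finitely many.

For an unknown gain, Theorem~\ref{thm:delay} and Sard's theorem show that the
data of almost every $(p,\kappa)$ are a regular value of every $\Phi_{T,T'}$.
This leaves countably many candidates $(r,\kappa')$ modulo rotations.

It remains to show that a false candidate reproduces the true diagram at only
countably many times. We may assume that $p\in\mathcal U_n$ and that
$\varphi_tp$ converges to consensus, which holds for almost every $p$
\cite{markdahl}. Suppose the diagrams agree at uncountably many times. Then some
pair of ordered trees satisfies
\[
 u_T(\varphi_{\kappa t}p)=u_{T'}(\varphi_{\kappa't}r)
\]
at uncountably many $t$, and hence at all $t$ by analyticity. Both sides tend to
zero as $t\to\infty$, so $r$ also reaches consensus. By \eqref{eq:udot}, the
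logarithmic derivatives tend to $-2n\kappa$ and $-2n\kappa'$, whence
$\kappa'=\kappa$. Now $(r,T',T')$ is a competitor of $(p,T)$ for which all time
derivatives agree. It is trivial by Theorem~\ref{thm:structure}.
\end{proof}

\section{Discussion and obstructions}\label{sec:scope}
The exceptional role of the four-vertex path comes from a symmetry of
\eqref{eq:four}. On $\Sph$, the constraint $\det G=0$ breaks this symmetry. In
higher dimensions the constraint disappears and global recovery can fail.

\begin{proposition}[Four points in higher dimensions]
Consider \eqref{eq:flow} on $\mathbb S^k$ with $k\ge3$ and $n=4$. There is a
nonempty open set of configurations, each having a noncongruent partner with the
same $H_0$ diagram at all sufficiently small times.
\end{proposition}

\begin{proof}
Take a Gram matrix near $I$ with distinct off-diagonal entries, of which
$q_{01},q_{12},q_{23}$ are the largest. Exchanging $q_{02}$ and $q_{13}$ gives
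another positive definite matrix, so both are realized on $\mathbb S^k$.
Equations \eqref{eq:udot} and \eqref{eq:four} hold in every dimension and are
invariant under this exchange. The three path lengths therefore agree at all
times, and the path is the MST of both configurations for small times. A
congruence would preserve the ordered path and fix every label, which is
impossible.
\end{proof}

On $\Sph$, two close snapshots leave only the unavoidable symmetries at a generic
formation. Exhausting $\mathcal U_n$ by compact sets shows that the proportion of
formations determined globally by two snapshots tends to one as $h\to0$. At a
prescribed delay, we have proved for almost every formation that two snapshots
leave finitely many candidates and that a third removes the false ones. We have
not proved that the third snapshot can be omitted at every delay. Explicit values
of $C$ and $h_0$, and other interaction graphs, also remain open.

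\end{document}
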